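# On the Price of a Constant Horizon in NMPC with Steady Terminal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every state can be steered in $N$ steps to a steady state whose stage cost is at most $\alpha<1$ times the current one, at a cumulated cost of at most $\kappa$ times the current stage cost. This paper determines the best worst-case closed-loop cost among all NMPC formulations that sum the original stage cost over $N$ steps and end their predictions at, or sufficiently near, a steady state. For $N\ge3$ and $\kappa\ge N+1$, this cost, relative to the initial stage cost, is the root of an explicit scalar equation. It behaves like $2(\kappa-3)/(1-\alpha)^2$ as $\alpha\to1$, whereas a free horizon guarantees less than $\kappa/(1-\alpha)$. The lower bound allows the terminal penalty to vary with time and to be tailored to the system. It is attained by an event-triggered update of the terminal target. Under an exact steady terminal constraint, the best constant terminal weight is also computed, and it loses a factor smaller than two.

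## 1. Introduction

Many stability proofs for Nonlinear Model Predictive Control (NMPC) require the target to be reachable within the prediction horizon. Alamir (2025) replaces this requirement by a contraction property: some steady state reachable in $N$ steps has a stage cost at most $\alpha$ times the current one. The proposed controller penalizes the terminal stage cost and, following Alamir and Pannocchia (2021), the terminal state derivative. Its appeal is that it keeps the original stage cost and a constant horizon. Earlier contraction-based formulations optimize over the horizon (Alamir, 2017; Polver et al., 2025).

That work addresses practical stability for large weights. It leaves open how fast such a controller can be, and whether a better terminal penalty would make it faster. The question matters most when $\alpha$ is close to one, which is the case of a short horizon and a distant target.

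The closest formulations use a generalized terminal constraint, in which the final steady state is free. Fagiano and Teel (2013) and Müller et al. (2013) obtain convergence and average performance results with large or self-tuning terminal weights. For tracking formulations with artificial references, M. Köhler et al. (2023) and Ehmann et al. (2025) bound the transient cost from above and recover optimality as the horizon grows. Worst-case analyses of a given objective without terminal constraints are due to Grüne (2009), Grüne et al. (2010) and J. Köhler et al. (2023); see also Perez et al. (2026) for finite-tail costs. These results do not say what the best choice of steady terminal ingredients can achieve at a given short horizon.

This paper answers that question when the assumptions of Alamir (2025) hold globally, with $N\ge3$ and cost constant $\kappa\ge N+1$. The guarantees on the closed-loop cost, divided by the initial stage cost, are as follows.

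| Formulation with a steady terminal state | Guarantee as $\alpha\to1$ | Status |
|---|---|---|
| Free horizon, at most $N$ | $\sim(\kappa-2)/(1-\alpha)$ | upper bound |
| Horizon $N$, best terminal ingredients | $\sim2(\kappa-3)/(1-\alpha)^2$ | exact |
| Horizon $N$, best constant terminal weight | $\sim4(\kappa-3)/(1-\alpha)^2$ | exact |

The second line is the main result. Its lower bound uses one system to defeat, simultaneously, every terminal penalty, weight schedule and choice of terminal target that keeps the terminal derivative sufficiently small. This includes the formulation of Alamir (2025) for all weights $\gamma\ge1$. When $\kappa\ge2N$, it is also shown that a constant horizon must have length of order $N/(1-\alpha)$ to come within a constant factor of the first line.

The mechanism is postponement. With a constant horizon, delaying a maneuver replaces one step at the terminal steady state by one step at the current cost. The optimizer charges only about $1-\alpha$ times the current cost for this, while the closed loop pays the full amount. Postponement is familiar from economic MPC, for instance in the graph examples of Müller and Grüne (2016). The new elements here are systems in which it occurs for every terminal target at once, and a controller that matches the resulting bound.

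Section 2 defines the formulations and Section 3 states the assumptions. Section 4 contains the results and their proofs. Section 5 evaluates the bounds numerically, and Section 6 discusses their scope.

## 2. Definitions and Notation

Consider a discretization $x^+=f(x,u)$ of $\dot x=f_c(x,u)$, with inputs in a compact set $\mathbb U$. A pair $z=(x,u)$ is *steady* if $f_c(z)=0$. The discretization is assumed to preserve steady pairs, so that $f(z)=x$ for them.

As in Alamir (2025), the current input is part of the state. A *plan* $\mathbf u=(u_1,\dots,u_M)\in\mathbb U^M$ generates
$$
z_0^{\mathbf u}=z,\qquad z_{i+1}^{\mathbf u}=\bigl(f(z_i^{\mathbf u}),u_{i+1}\bigr),\qquad S^{\mathbf u}(z):=\sum_{i=0}^M\ell(z_i^{\mathbf u}).
$$
The formulation of that paper takes $M=N$ and minimizes
$$
S^{\mathbf u}(z)+\gamma\,\ell(z_M^{\mathbf u})+\gamma^2\|f_c(z_M^{\mathbf u})\|^2. \tag{1}
$$
The following definition keeps only two features of (1).

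**Definition.** A sequence $(z_k)_{k\ge0}$ is an *$(M,\varepsilon)$-run* if, for every $k$, the pair $z_{k+1}$ is the first predicted pair of a plan $\mathbf u\in\mathbb U^M$ from $z_k$ such that

- (a) $\|f_c(z_M^{\mathbf u})\|\le\varepsilon$;
- (b) $\mathbf u$ minimizes $S^{\mathbf u}(z_k)$ among the plans with the same terminal pair.

Property (b) holds whenever one minimizes $S^{\mathbf u}(z_k)+\Phi_k(z_M^{\mathbf u})$. The terminal cost $\Phi_k$ may depend on time, on the past and on the whole system. It may also take the value $+\infty$ to encode a terminal constraint.

For $W>0$, the notation $\rho:=W/(1+W)$ is used throughout, so that $\sum_{k\ge1}\rho^k=W$. For $s\in(0,1)$, let
$$
H(W,s):=\sum_{i\ge1}(\rho^i-s)_+,\qquad D(s):=1-s+s\ln s, \tag{2}
$$
where $t_+=\max(t,0)$.

## 3. Working assumptions

Fix $N\ge3$, $\alpha\in(0,1)$ and $\kappa\ge N+1$.

**Assumption 1.** The maps $f_c$, $f$ and $\ell$ are locally Lipschitz.

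**Assumption 2.** The stage cost is nonnegative and radially unbounded, and it vanishes only at steady pairs.

**Assumption 3.** From every $z$, some $\mathbf u\in\mathbb U^N$ satisfies
$$
f_c(z_N^{\mathbf u})=0,\qquad \ell(z_N^{\mathbf u})\le\alpha\,\ell(z),\qquad S^{\mathbf u}(z)\le\kappa\,\ell(z).
$$

**Assumption 4.** Every compact set of initial pairs admits constants $\varepsilon_0,C>0$ with the following property. If a plan satisfies $\|f_c(z_N^{\mathbf u})\|\le\varepsilon\le\varepsilon_0$, then another plan from the same pair ends at a steady pair with stage cost at most $\ell(z_N^{\mathbf u})+C\varepsilon$.

These are the five assumptions of Alamir (2025), with the third and fourth merged. They are imposed here everywhere rather than on a sublevel set, so the examples below also meet the original assumptions. Assumption 4 is not needed for the upper bounds. The class of systems satisfying Assumptions 1–4, in any dimension, is denoted by $\mathcal C$.

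The quantity of interest is $\mathcal W_M$, the infimum of the numbers $W$ with the following property: for every system in $\mathcal C$, every $z_0$ and every $\varepsilon>0$, **some** $(M,\varepsilon)$-run from $z_0$ satisfies
$$
\sum_{k\ge1}\ell(z_k)\le W\ell(z_0). \tag{3}
$$
Thus the terminal ingredients may be chosen after the system and the initial pair are known.

The horizons considered are
$$
M=p(N-1)+1,\qquad p=1,2,\dots,
$$
so that $p=1$ gives $M=N$. The associated constants are
$$
a:=\alpha^p,\qquad V:=\frac{\kappa-1-\alpha}{1-\alpha},\qquad V_-:=\frac{\kappa-1-N\alpha}{1-\alpha},
$$
$$
B:=\kappa-1+(\kappa-2)\sum_{j=1}^{p-1}\alpha^j=V(1-a)+a .
$$

## 4. Main results

Two preliminary lemmas lead to the upper bounds. Two further lemmas turn graphs into systems of $\mathcal C$ and lead to the lower bounds.

### 4.1. Upper bounds

**Lemma 1.** *The ratio $H(W,s)/(1-s)$ is nonincreasing in $s$. Moreover,*
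$$
WD(s)-(1-s)\le H(W,s)\le WD(s), \tag{4}
$$
$$
\tfrac12(1-s)^2\le D(s)\le(1-s)^2,\qquad D(s)<2(1-\sqrt s)^2. \tag{5}
$$

*Proof.* Let $n(t)$ be the number of integers $i\ge1$ with $\rho^i>t$. Then
$$
H(W,s)=\int_s^1n(t)\,dt,\qquad D(s)=\int_s^1\ln(1/t)\,dt .
$$
The first claim holds because $n$ is nonincreasing.

Since $\rho\ge e^{-1/W}$, one has $n(t)\ge W\ln(1/t)-1$, which gives the left inequality of (4). The right one follows from
$$
H(W,s)=\max_{q\in\{0,1,\dots\}}\bigl[W(1-\rho^q)-qs\bigr]\le W\max_{t\ge0}\,(1-e^{-t}-st)=WD(s).
$$
The expansion $D(s)=\sum_{j\ge2}(1-s)^j/(j(j-1))$ gives the first part of (5). The second follows by integrating $\ln(1/t)<2(t^{-1/2}-1)$. $\square$

The function $H(\cdot,a)$ is continuous, vanishes for small $W$, is unbounded, and is strictly increasing where it is positive. Since $B-2a>1$, the equation
$$
H(W_p,a)=B-2a \tag{6}
$$
has a unique root $W_p$.

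**Lemma 2.** *From every $z$, some plan of length $M$ ends at a steady pair $\xi$ and satisfies*
$$
\ell(\xi)\le a\,\ell(z),\qquad \sum_{i=1}^M\ell(z_i^{\mathbf u})\le B\,\ell(z).
$$

*Proof.* Put $\xi_0=z$ and apply Assumption 3 $p$ times in succession. This gives steady pairs $\xi_1,\dots,\xi_p$ with $\ell(\xi_j)\le\alpha^j\ell(z)$.

A steady pair has the same image under $f$ as its predecessor. Hence $\xi_1,\dots,\xi_{p-1}$ can be deleted from the concatenated trajectory. What remains has $pN-(p-1)=M$ steps, and these cost at most $(\kappa-1)\ell(z)+(\kappa-2)\sum_{j=1}^{p-1}\ell(\xi_j)$. $\square$

Two controllers can now be defined.

*Free horizon.* At each step, minimize $\sum_{i=1}^{q-1}\ell(z_i^{\mathbf u})+V\ell(z_q^{\mathbf u})$ over $q\in\{2,\dots,N\}$ and $\mathbf u\in\mathbb U^q$, subject to $f_c(z_q^{\mathbf u})=0$. This controller serves as a benchmark. Its analysis is the classical variable-horizon argument (Michalska and Mayne, 1993; Alamir, 2017).

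*Constant horizon with a triggered target.* Time $0$ is an update instant. At an update instant $t$, choose $\xi$ as in Lemma 2 for $z=z_t$. From then on, minimize $S^{\mathbf u}(z_k)$ at each step subject to $z_M^{\mathbf u}=\xi$. The next update instant is the first $k>t$ with
$$
\sum_{i=t+1}^k\ell(z_i)+W_p\,\ell(z_k)\le W_p\,\ell(z_t). \tag{7}
$$
Holding a requirement until enough progress has been made is an idea from contractive MPC (de Oliveira Kothare and Morari, 2000) and reference governors (Garone et al., 2017). It is the particular test (7) that gives the optimal constant.

**Proposition 1.** *For every system in $\mathcal C$ and every $z_0$:*

1. *the free-horizon controller satisfies (3) with $W=V$;*
2. *the triggered controller generates an $(M,0)$-run that satisfies (3) with $W=W_p$.*

*Proof.* Minimizers exist whenever the problems are feasible, by continuity and compactness.

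(1) Let $J(z)$ be the optimal value. It depends on $z$ only through $f(z)$. Assumption 3 gives
$$
J(z)\le\bigl(\kappa-1+(V-1)\alpha\bigr)\ell(z)=V\ell(z).
$$
Let $z_1^\star,\dots,z_q^\star$ be an optimal prediction. If $q\ge3$, its tail shows that $J(z_1^\star)\le J(z)-\ell(z_1^\star)$. If $q=2$, then $f(z_1^\star)=f(z_2^\star)$, and
$$
J(z_1^\star)=J(z_2^\star)\le V\ell(z_2^\star)=J(z)-\ell(z_1^\star).
$$
Summing along the closed loop proves the claim.

(2) Between updates, feasibility is preserved by shifting the plan and repeating its last input. It suffices to show that every update is followed by another, since (7) then telescopes to (3).

Take $t=0$ and write $\ell_k=\ell(z_k)$ and $W=W_p$. If $\ell_0=0$, then $\ell_1=0$ and time $1$ is an update instant. Otherwise, normalize $\ell_0=1$.

Let $q$ be the number of integers $i\ge1$ with $\rho^i>a$. Since $B-2a>1$, equation (6) gives $q\ge2$ and
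$$
\sum_{i=1}^q\rho^i=B+(q-2)a. \tag{8}
$$
Suppose that no update occurs at times $1,\dots,q$. Put $s=\ell(\xi)\le a$, and let $R_k$ be the optimal value at time $k$ minus $\ell_k$. Then
$$
R_0\le B,\qquad R_{k+1}\le R_k-\ell_{k+1}+s,\qquad R_{q-1}\ge\ell_q+s.
$$
Consequently,
$$
\sum_{i=1}^q\ell_i\le B+(q-2)s\le B+(q-2)a. \tag{9}
$$
Now let $Q_k=W-\sum_{i=1}^k\ell_i$. Failure of (7) at time $k$ means that $W(Q_{k-1}-Q_k)>Q_k$, that is, $Q_k<\rho Q_{k-1}$. Hence $Q_q<\rho^qW$, and
$$
\sum_{i=1}^q\ell_i>W(1-\rho^q)=\sum_{i=1}^q\rho^i .
$$
This contradicts (8) and (9). $\square$

### 4.2. Routing networks

The lower bounds use mass routed through a graph at a linear cost. For MPC of positive systems on graphs, see Schurig et al. (2026).

A *network* is a finite directed multigraph whose only directed cycles are loops, and in which every node has an outgoing edge. It has a sink $o$, whose only outgoing edge is a loop of cost zero. Every other edge $e$ has a cost $\lambda(e)>0$. A node other than $o$ that carries a loop is a *depot*.

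The state $x=(x_v)_{v\ne o}$ lists the masses at the nodes. The input specifies how each node splits its mass among its outgoing edges, so $\mathbb U$ is a product of simplices. With $\pi$ the Euclidean projection onto $\mathbb U$, set
$$
f(x,u)_w=\sum_{e:\,v\to w}\pi_e(u)|x_v|,\qquad f_c(x,u)=f(x,u)-x,
$$
$$
\ell(x,u)=\sum_{v\ne o}\ \sum_{e\text{ leaving }v}\lambda(e)\pi_e(u)|x_v|+\operatorname{dist}(u,\mathbb U).
$$
Thus $f$ is the Euler discretization of $f_c$ with unit step. The absolute values and the projection only serve to define the maps on the whole space. For $x\ge0$ and $u\in\mathbb U$, the dynamics and the stage cost are linear in the edge flows $u_ex_v$. In these variables, (1) is a convex quadratic program.

A walk is *settled* if its last edge is a loop. Let $\sigma(v)$ be the least cost of an edge entering $v$, loops included. The network is *contractive* if every node $v\ne o$ with an entering edge starts a settled walk of $N$ edges such that

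- the last edge costs at most $\alpha\sigma(v)$;
- the whole walk costs at most $(\kappa-1)\sigma(v)$.

A plan from $z$ distributes the mass $f(z)$ over the walks of $M$ edges, by multiplying the splitting ratios along each walk. The value $\ell(z_i^{\mathbf u})$ is the mass-weighted cost of the $i$-th edges.

Conversely, take any distribution of $f(z)$ over walks. At each step, split the mass of each node in the proportions in which the distribution uses its outgoing edges, and arbitrarily if the node is empty. By induction, this plan has the same edge flows as the distribution at every step. This is the standard reduction to memoryless rules (Derman and Strauch, 1966), and it allows one to argue with walks instead of plans.

**Lemma 3.** *There is a constant $L$, independent of the edge costs, such that any plan puts a mass of at most $L\|f_c(z_M^{\mathbf u})\|$ on unsettled walks. If the network is contractive, its system belongs to $\mathcal C$.*

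*Proof.* Let $r_v$ be the length of the longest loop-free path from $v$. Then $r_o=0$, and $r$ decreases by at least one along every edge that is not a loop. The unsettled mass is therefore at most $-\sum_{v\ne o}r_vf_c(z_M^{\mathbf u})_v$, and $L=\|r\|$ works.

Assumption 1 is clear. Assumption 2 follows from $\ell\ge\lambda_{\min}\|x\|_1+\operatorname{dist}(u,\mathbb U)$, where $\lambda_{\min}$ is the least positive edge cost.

For Assumption 3, send each mass $f(z)_v$ along the walk provided by contractivity, and use $\sum_v\sigma(v)f(z)_v\le\ell(z)$. Nodes without entering edges carry no mass in $f(z)$ and are left out of this sum.

For Assumption 4, reroute only the unsettled mass along these walks. The new terminal pair is steady, and every stage cost changes by at most $L\lambda_{\max}\|f_c(z_N^{\mathbf u})\|$, where $\lambda_{\max}$ is the largest edge cost. $\square$

Each network below contains a *chain*
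$$
c_{-1}\to c_0\to c_1\to\dots\to c_T,
$$
possibly continued beyond $c_T$. For $k\ge0$, the chain edge is the only edge entering $c_k$, and it costs $\rho^k$. The node $c_{-1}$ has no other incident edge. The initial pair $z_0$ consists of a unit mass at $c_{-1}$ and any input in $\mathbb U$, so $\ell(z_0)=1$. A walk from $c_k$ is *lazy* if it starts with the chain edge.

**Lemma 4.** *Suppose that, for $0\le k<T$, every settled non-lazy walk of $M$ edges from $c_k$ costs strictly more than some lazy walk of $M$ edges from $c_k$ with the same last edge. Then every $(M,\varepsilon)$-run from $z_0$ satisfies*
$$
\ell(z_k)\ge(1-kL\varepsilon)\,\rho^k\,\ell(z_0),\qquad 0\le k\le T. \tag{10}
$$

*Proof.* Let $\mu_k$ be the mass carried by the edge entering $c_k$ at time $k$. Then $\mu_0=1$ and $\ell(z_k)\ge\mu_k\rho^k$.

The plan used at time $k<T$ puts no mass on a settled non-lazy walk from $c_k$. Otherwise, that mass could be moved to the cheaper lazy walk. The flows of the last step would not change, so the terminal pair could be kept, contradicting (b).

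By (a) and Lemma 3, unsettled walks carry a mass of at most $L\varepsilon$. Hence $\mu_{k+1}\ge\mu_k-L\varepsilon$. $\square$

### 4.3. The lower bound

**Proposition 2.** *Let $W>0$ and assume one of the following:*

- *(A) $M=N$ and $W<W_1$;*
- *(B) $M=p(N-1)+1$ and $W<V_-(1-a)/D(a)$.*

*Then, for every $T\ge1$, there are a system in $\mathcal C$, an initial pair with $\ell(z_0)>0$ and a constant $L$ such that every $(M,\varepsilon)$-run from $z_0$ satisfies (10).*

*Proof.* It suffices to build a contractive network that meets the hypothesis of Lemma 4. Every path added below has its own interior nodes. Define
$$
g_k(s):=\sum_{i>k}(\rho^i-s)_+ ,
$$
and note that
$$
\rho^{k+1}+g_{k+1}(s)\le s+g_k(s). \tag{11}
$$
A maneuver to a depot with loop cost $s$ will carry the charge $g_k(s)$. By (11), this charge falls fast enough to pay for each postponement.

**Case (A).** Put $\eta=\kappa-1-2\alpha-H(W,\alpha)$, which is positive by (6). Take the chain up to $c_T$, and depots $d_0,\dots,d_{T-1}$ with loop costs $s_j=\alpha\rho^j$. For $0\le j<k\le T$, add a *corridor* from $c_k$ to $d_j$. This is a path of $N-2$ edges whose positive costs add up to
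$$
g_k(s_j)+\eta\rho^k .
$$

Next, let $\nu$ be the smallest edge cost introduced so far. From $c_T$, and from every node off the chain introduced so far, add an *exit*. This is a path to $o$ with $N-1$ edges, each of cost $\nu$. Exits have two properties.

- (E1) They provide the walk required by contractivity at every node other than $c_0,\dots,c_{T-1}$, including their own interior nodes. Indeed, this walk costs at most $(N-1)\nu$ and ends with a loop of cost zero.
- (E2) No settled walk of $N$ edges from $c_k$, $k<T$, uses an exit. It would need at least $1+(N-1)+1$ edges.

For $j\le k<T$, consider the lazy walk from $c_k$ that goes to $c_{k+1}$, follows the corridor to $d_j$ and loops once. By (11), its cost satisfies
$$
\rho^{k+1}+g_{k+1}(s_j)+\eta\rho^{k+1}+s_j<g_k(s_j)+\eta\rho^k+2s_j. \tag{12}
$$
For $j=k$, the right side equals $\rho^k\bigl(H(W,\alpha)+\eta+2\alpha\bigr)=(\kappa-1)\rho^k$, and the loop costs $\alpha\rho^k$. Together with (E1), this shows that the network is contractive.

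By (E2), a settled non-lazy walk from $c_k$ follows a corridor to some $d_j$ with $j<k$ and then loops twice. Its cost is the right side of (12). Hence Lemma 4 applies.

**Case (B).** Longer predictions could use the exits, so a different network is needed. By (4),
$$
\eta:=(1-\alpha)\Bigl(V_--\frac{H(W,a)}{1-a}\Bigr)>0 .
$$
Let $\Lambda$ be the finite set of numbers $\alpha^i\rho^j\ge a\rho^T$, with integers $i,j\ge0$. The network has the following parts, and some of its nodes are assigned a *level*.

- *Chain.* It extends to $c_{T+M}$. For $k\ge0$, the node $c_k$ has level $\rho^k$.
- *Depots.* Each $s\in\Lambda$ has a depot $d_s$, with level $s$ and loop cost $s$.
- *Corridors.* For $1\le k\le T$ and $s\in\Lambda$ with $s\ge a\rho^{k-1}$, a path of $M-2$ edges leads from $c_k$ to $d_s$. Its $i$-th interior node has level $\rho^{k+i}$. Its $i$-th edge costs $\max(\rho^{k+i},s)$, and the first edge carries the additional charge $g_{k+M-2}(s)+\eta\rho^k$. The total cost is $(M-2)s+g_k(s)+\eta\rho^k$.
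- *Roads.* From each node of level $\tau$, a path of $N-1$ edges leads to $d_{\alpha\tau}$, or to $o$ if $\alpha\tau\notin\Lambda$. Each of its edges costs $(\kappa-1-\alpha)\tau/(N-1)$, which is at least $\tau$.

Every edge entering a node of level $\tau$ costs at least $\tau$. The road from that node, followed by one loop, costs at most $(\kappa-1)\tau$, and the loop costs at most $\alpha\tau$. From an interior node $v$ of a road, finish the road and then loop. Each of these $N$ edges costs at most $\sigma(v)$, and the last costs at most $\alpha\sigma(v)$. Since $N\le\kappa-1$, the network is contractive.

Fix $k<T$. For $s\in\Lambda$ with $s\ge a\rho^k$, let $\omega_s$ be the lazy walk that goes to $c_{k+1}$, follows the corridor to $d_s$ and loops once. By (11),
$$
\operatorname{cost}(\omega_s)<Ms+g_k(s)+\eta\rho^k. \tag{13}
$$
A settled non-lazy walk of $M$ edges from $c_k$ is of one of three kinds.

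1. *It follows a corridor to its end $d_s$.* Two edges remain, while a road followed by a loop needs $N\ge3$ edges. So the walk loops twice. Its cost is the right side of (13), and $\omega_s$ is cheaper.

2. *It leaves a corridor by the road at the $i$-th interior node.* Follow instead the chain to $c_{k+i}$, take the road from there, and keep the rest of the walk. The two roads have the same length, cost and endpoint. The new walk is lazy, and it is strictly cheaper because of the additional charge on the corridor.

3. *It starts with the road from $c_k$.* Then it consists of $j$ complete roads, with $1\le j\le p$, and of loops. It ends at $d_s$ with $s=\alpha^j\rho^k$, and each of its loops costs at least $s$. Its cost is therefore at least
$$
V(\rho^k-s)+\bigl(M-j(N-1)\bigr)s\ \ge\ Ms+V_-(\rho^k-s),
$$
where $j\alpha^j\le\alpha(1-\alpha^j)/(1-\alpha)$ has been used. On the other hand, $g_k(s)=\rho^kH(W,\alpha^j)$ and $\rho^k-s\ge(1-\alpha)\rho^k$. Lemma 1 then gives
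$$
g_k(s)+\eta\rho^k\le(\rho^k-s)\Bigl(\frac{H(W,a)}{1-a}+\frac{\eta}{1-\alpha}\Bigr)=V_-(\rho^k-s).
$$
By (13), $\omega_s$ is cheaper.

Hence Lemma 4 applies in this case too. $\square$

The two propositions combine into the main result.

**Corollary 1.** *At horizon $N$, one has $\mathcal W_N=W_1$. Explicitly, $\mathcal W_N=\rho/(1-\rho)$, where $\rho\in(0,1)$ solves*
$$
\sum_{i\ge1}(\rho^i-\alpha)_+=\kappa-1-2\alpha .
$$
*In particular,*
$$
\frac{\kappa-1-2\alpha}{1-\alpha+\alpha\ln\alpha}\ \le\ \mathcal W_N\ \le\ \frac{\kappa-3\alpha}{1-\alpha+\alpha\ln\alpha}. \tag{14}
$$
*At every horizon $M=p(N-1)+1$,*
$$
\frac{\kappa-1-N\alpha}{1-\alpha}\cdot\frac{1-\alpha^p}{D(\alpha^p)}\ \le\ \mathcal W_M\ \le\ \frac{\kappa-2\alpha}{1-\alpha}\cdot\frac{1-\alpha^p}{D(\alpha^p)}. \tag{15}
$$

*Proof.* Proposition 1 gives $\mathcal W_M\le W_p$. For any $W$ allowed in Proposition 2, sum (10) over $1\le k\le T$, taking first $T$ large and then $\varepsilon$ small. This gives $\mathcal W_M\ge W$. The explicit bounds follow from (4) and (6). $\square$

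Since $D(\alpha)\sim(1-\alpha)^2/2$ as $\alpha\to1$, inequality (14) gives $\mathcal W_N\sim2(\kappa-3)/(1-\alpha)^2$.

If $\kappa\ge2N$, then $V_-\ge V/2$ and $V+1\le2V$. Inequalities (5) and (15) then yield
$$
\frac1{2(1-\alpha^p)}\le\frac{\mathcal W_M}{V}\le\frac4{1-\alpha^p}.
$$
Coming within a factor $C$ of the free-horizon guarantee therefore requires $p\ge1/(2C(1-\alpha))$.

The next corollary shows that tuning $\gamma$ to the system does not let (1) escape the bound.

**Corollary 2.** *Let $M$, $W$ and $T$ be as in Proposition 2, and let $\delta>0$. There are a system in $\mathcal C$ and a pair with $\ell(z_0)>0$ such that the closed loop of (1) satisfies*
$$
\ell(z_k)\ge(1-\delta)\rho^k\ell(z_0),\qquad 0\le k\le T,
$$
*for all $\gamma\ge1$, even if $\gamma$ changes at every step.*

*Proof.* Multiply all edge costs by $\theta>0$. This changes neither contractivity, nor $L$, nor the runs from $z_0$. The total mass never exceeds one, and a plan with a steady terminal pair always exists. A minimizer of (1) therefore satisfies
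$$
\gamma^2\|f_c(z_M^{\mathbf u})\|^2\le(M+1+\gamma)\,\theta\lambda_{\max}. \tag{16}
$$
For $\gamma\ge1$, the closed loop is thus an $(M,\varepsilon)$-run with $\varepsilon^2=(M+2)\theta\lambda_{\max}$. Choose $\theta$ so that $TL\varepsilon\le\delta$. $\square$

Another possible remedy is to weight the stages unequally, as in Alamir (2018). For $\kappa>N+1$, no fixed weighting profile removes the order $(1-\alpha)^{-2}$.

**Corollary 3.** *Let $M=N$, fix $w_1,\dots,w_N>0$, and replace $S^{\mathbf u}$ in (b) by $\sum_{i=1}^Nw_i\ell(z_i^{\mathbf u})$. The conclusion of Proposition 2 then holds whenever*
$$
0<W<\min(\alpha,\ \kappa-1-N\alpha)/D(\alpha).
$$

*Proof.* Use the construction of case (A), with
$$
\eta=\min(\alpha,\kappa-1-N\alpha)-H(W,\alpha)>0
$$
and with new corridor costs. Fix $j$ and put $G_k=g_k(s_j)+\eta\rho^k$. For $k\ge j$, one has $0<G_k\le G_j\le s_j$.

Let $\Delta_k=G_k$ if $w_2\le w_1$, and $\Delta_k=G_k-s_j$ otherwise. In both cases $w_2\Delta_k\le w_1\Delta_k$. Give the first edge of the corridor from $c_k$ to $d_j$ the positive cost $s_j+\Delta_k$, and give its other edges the cost $s_j$.

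For $j=k$, the lazy walk from $c_k$ to $d_k$ has unweighted cost at most $Ns_k+G_k\le(\kappa-1)\rho^k$, by (11). So the network is contractive.

For $j<k$, subtract $s_j\sum_iw_i$ from the weighted costs of the two walks from $c_k$ to $d_j$. The non-lazy walk leaves $w_1\Delta_k$. The lazy walk leaves
$$
w_1(\rho^{k+1}-s_j)+w_2\Delta_{k+1}\le w_1(\rho^{k+1}-s_j+\Delta_{k+1})<w_1\Delta_k .
$$
The proof of Lemma 4 now applies with weighted costs. $\square$

### 4.4. Constant terminal weights

It remains to compare a constant weight with the optimum. Consider (1) with the derivative penalty replaced by an exact constraint:
$$
\min_{\mathbf u\in\mathbb U^N}\ S^{\mathbf u}(z)+\gamma\ell(z_N^{\mathbf u})\quad\text{subject to}\quad f_c(z_N^{\mathbf u})=0. \tag{17}
$$
The *worst-case cost* of a formulation is the least $W\in[0,\infty]$ for which (3) holds for all systems in $\mathcal C$, all initial pairs and all choices of minimizers.

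**Proposition 3.** *Let $\gamma>0$ and $b=\kappa-1+\alpha\gamma$. The worst-case cost of (17) is*
$$
W(\gamma)=\begin{cases}\dfrac{b(\gamma+2)}{\gamma+2-b}&\text{if }b<\gamma+2,\\[2mm] +\infty&\text{otherwise.}\end{cases}
$$
*The worst-case cost of (1) with $M=N$ is at least $W(\gamma)$. Moreover,*
$$
\min_\gamma W(\gamma)=\frac{\kappa-1-2\alpha}{(1-\sqrt\alpha)^2},\qquad\text{attained at}\quad\gamma^\star=\frac{\kappa-1-2\alpha}{\sqrt\alpha-\alpha}-2 . \tag{18}
$$
*Finally, $\mathcal W_N\le W(\gamma^\star)<2\,\mathcal W_N$, and $W(\gamma^\star)/\mathcal W_N\to2$ as $\alpha\to1$.*

*Proof.* The upper bound is a relaxed dynamic programming argument (Grüne and Rantzer, 2008). Let $J_k$ be the optimal value of (17) minus $\ell_k:=\ell(z_k)$, and let $s_k$ be the optimal terminal stage cost. Then
$$
J_k\le b\,\ell_k,\qquad J_k\ge\ell_{k+1}+(1+\gamma)s_k,\qquad J_{k+1}\le J_k-\ell_{k+1}+s_k .
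$$
Eliminating $s_k$ gives
$$
J_k-J_{k+1}\ge\ell_{k+1}-\frac{J_{k+1}}{\gamma+2}\ge\Bigl(1-\frac b{\gamma+2}\Bigr)\ell_{k+1}.
$$
When $b<\gamma+2$, summation yields (3) with $W=W(\gamma)$.

For the lower bound, take $0<W<W(\gamma)$, so that $1/W>1/b-1/(\gamma+2)$. With $t=\rho b/(\gamma+2)$, this reads $\rho+(1+\gamma)t<b$. Choose $\eta>0$ such that
$$
\rho+\eta+(1+\gamma)t<b .
$$
Take the chain up to $c_T$. For each $0\le k<T$, add

- a path of $N-1$ edges, of total cost $(\kappa-1-\alpha)\rho^k$, from $c_k$ to a new depot with loop cost $\alpha\rho^k$;
- a path of $N-2$ edges, of total cost $\eta\rho^k$, from $c_{k+1}$ to a new depot with loop cost $t\rho^k$.

Add exits as in case (A). The first family of paths and (E1) make the network contractive.

Evaluate a walk by its cost plus $\gamma$ times the cost of its last edge. By (E2), there are at most two settled non-lazy walks from $c_k$. One has value $b\rho^k$, and the other has value greater than $(2+\gamma)t\rho^{k-1}=b\rho^k$. The lazy walk through the second family has value $(\rho+\eta+(1+\gamma)t)\rho^k<b\rho^k$.

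Moving mass between settled walks leaves $f_c(z_N^{\mathbf u})$ unchanged. Hence minimizers of (17) and of (1) put no mass on settled non-lazy walks from $c_k$, and (10) follows as in Lemma 4. For (17), it holds with $\varepsilon=0$. For (1), the scaling in (16) makes $\varepsilon$ arbitrarily small. Taking $T$ large shows that both worst-case costs are at least $W$.

To minimize $W(\gamma)$, put $y=b/(\gamma+2)$, which lies in $(\alpha,1)$ when $W(\gamma)$ is finite. Then
$$
\frac{\kappa-1-2\alpha}{W(\gamma)}=1+\alpha-y-\frac\alpha y\le(1-\sqrt\alpha)^2,
$$
with equality at $y=\sqrt\alpha$. This proves (18).

Closed loops of (17) are $(N,0)$-runs, so $\mathcal W_N\le W(\gamma^\star)$. The remaining claims follow from (5), (14) and (18). $\square$

Note that $W(\gamma)\sim\alpha\gamma/(1-\alpha)$ as $\gamma\to\infty$. The large-weight limit studied by Alamir (2025) therefore admits no cost guarantee that is uniform over $\mathcal C$.

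## 5. Illustrative example

Take $N=15$, the horizon used in the simulations of Alamir (2025), and $\kappa=30$. The table evaluates the formulas above, with rounding. Its entries are guarantees over $\mathcal C$, not simulations of a particular plant.

| $\alpha$ | Free horizon, $V$ | Best terminal ingredients, $\mathcal W_N$ | Best constant weight, $W(\gamma^\star)$ | $\gamma^\star$ |
|---|---|---|---|---|
| $0.5$ | $57$ | $182$ to $186$ | $326$ | $133$ |
| $0.9$ | $281$ | $5255$ to $5275$ | $10329$ | $557$ |
| $0.99$ | $2801$ | $5.38\times10^5$ to $5.39\times10^5$ | $1.08\times10^6$ | $5416$ |

At $\alpha=0.99$, replacing the best constant weight by the triggered target almost halves the guarantee, and no other choice of steady terminal ingredients does better. Freeing the horizon divides it by a further factor of about $190$.

## 6. Conclusion

Under global stage-cost contraction, with $N\ge3$ and $\kappa\ge N+1$, formulations that keep the original stage cost, the constant horizon $N$ and a nearly steady terminal pair have an optimal worst-case cost of order $\kappa/(1-\alpha)^2$. Its exact value is attained by the update rule (7). Redesigning the terminal ingredients within this class gains less than a factor of two over the best constant weight in (17), while freeing the horizon gains a factor of order at least $1/(1-\alpha)$.

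The scope of these statements is limited in three ways.

- The lower bounds are worst-case results. The examples are Euler-discretized networks with non-quadratic stage costs. Their dimension grows with $T$, and the tolerance $\varepsilon$ depends on the example.
- The upper bounds are nominal. They use exact terminal constraints, global minimizers and known values of $\alpha$ and $\kappa$. No upper bound is claimed for the soft penalty in (1).
- Condition (a) cannot be dropped, since the infinite-horizon cost-to-go is an optimal terminal cost at any horizon. Tracking formulations whose stage cost is recentered at an artificial reference need not satisfy (b), and are not covered.
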